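\documentclass[11pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Index Coding with $k$ Caching Helpers:\\ Doubly Exponential Limits of XOR Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In index coding with caching helpers, each of $n$ users draws its side information from one of $k$ caches. Shanmugam, Dimakis and Caire showed that optimal XOR coloring and vector XOR coloring schemes can be found in time polynomial in $n$ when $k$ is constant. We determine how far the dependence on $k$ can be improved. Rounding a linear program gives an XOR coloring within $2^k$ transmissions of the optimum in time $2^{O(k)}\poly(n)$. We show that, for an absolute constant $c$, reducing the error to $2^k/k^c$ is as hard as 3-SAT with $2^k/k^c$ clauses. Under the Exponential Time Hypothesis this cannot be done in time $2^{o(2^k/k^c)}\poly(n)$, whereas time $2^{O(k2^k)}\poly(n)$ suffices for the exact optimum. Our other two results are unconditional. For every large $k$ we construct an instance where vector XOR coloring attains the optimum broadcast rate, but no index code on binary packets, linear or not, attains it with fewer than $2^{2^k/k^c}$ bits per packet. An optimal vector XOR coloring never needs more than $2^{k2^k}$ bits. Finally, the Graver basis used by the algorithm of Shanmugam, Dimakis and Caire has $2^{2^{(1/4+o(1))k^2}}$ elements.
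\end{abstract}

\section{Introduction}

A cellular network can relieve its base station by storing popular files at small stations, called \textit{helpers}, close to the users \cite{femto}. The caches are useful even when every request misses. If several users can each fetch the others' requests from their own helpers, then one XOR broadcast serves all of them. Choosing the broadcasts is an instance of \textit{index coding} \cite{bbjk}. Serving all users with the fewest such XORs is a graph coloring problem, and allowing packets to be split gives a fractional coloring problem \cite{bkl}.

Shanmugam, Dimakis and Caire \cite{sdc} call these two schemes \textit{XOR coloring} and \textit{vector XOR coloring}. They observed that $k$ helpers divide the users into at most $k2^{k-1}$ categories, and deduced that both schemes can be optimized in time polynomial in the number of users $n$ for constant $k$. The dependence on $k$ was left open. They asked whether the running time $2^{O(k^2)}n$ of their vector algorithm can be reduced, and whether their greedy algorithm for three helpers has a low complexity counterpart for more. Their scalar algorithm scans a Graver basis whose size they did not bound. Using the vector scheme raises one more question: into how many pieces must a packet be split?

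\textbf{Prior Work:} Every $k$-vertex graph is the side information graph of an instance with $k$ helpers and $k$ users. Lower bounds for graphs therefore carry over, but such instances can be colored optimally in time $2^{O(k)}$. Asghari, Ouyang, Nayyar and Avestimehr \cite{aona} study a weighted form of XOR coloring and give a $(1+\log k)$-approximation in time exponential in $k$. They point to the doubly exponential cost of solving their integer program directly. Their hardness result excludes running times polynomial in $k$. Linear programs of singly exponential size for XOR delivery appear in the work of Ibrahim, Zewail and Yener \cite{izy}. Doubly exponential lower bounds under the Exponential Time Hypothesis were introduced by Cygan, Pilipczuk and Pilipczuk \cite{cpp} for edge clique cover. Like them, we encode a formula in an instance whose parameter is logarithmic in the size of the formula.

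Concerning packet size, optimal fractional colorings can have large denominators \cite{cgj}, even exponential in the number of vertices \cite{fisher}. This gives instances needing $2^{\Omega(k)}$ sub-packets. Large file sizes are also needed for clique cover delivery with random caches \cite{finite}. Lehman and Lehman \cite{ll} built networks that need very long packets under every network code. We borrow from \cite{cgj,ll} the idea of combining one gadget for each small prime. For networks in general the required alphabet has no computable bound \cite{li}. Our instances are ones where XORs are optimal, so a nearly matching upper bound is available.

\textbf{Our Contributions:} Below, $c$ is an absolute constant and $k$ is sufficiently large. The instances in the first two results have at most $2^k$ users.
\begin{enumerate}
\item Finding an XOR coloring within $2^k/k^c$ transmissions of the optimum is as hard as 3-SAT with $2^k/k^c$ clauses (Theorem~\ref{thm:time}). Error $2^k$ is achievable in singly exponential time. Under the Exponential Time Hypothesis, improving this error by a polynomial factor therefore costs doubly exponential time, with the same top exponent $k\pm O(\log k)$ as exact optimization.
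\item There is an explicit instance where vector XOR coloring attains the optimum broadcast rate, but every code on binary packets that attains it needs more than $2^{2^k/k^c}$ bits per packet. For every number $p$ of sub-packets up to this bound, vector XOR coloring loses at least $2^k/(k^cp)$ in rate on this instance (Theorem~\ref{thm:packets}). On no instance does the restriction to $p$ sub-packets cost more than $2^k/p$.
\item The Graver basis of \cite{sdc} has $2^{2^{(1/4+o(1))k^2}}$ elements (Theorem~\ref{thm:graver}).
\end{enumerate}

All three results come from one construction (Theorem~\ref{thm:embed}), which encodes $2^k/\poly(k)$ linear inequalities using $k$ helpers. The obstacle is the complete bipartite structure identified in \cite{sdc}. The edges between the users of two helpers form a single biclique, so a side information graph of bounded degree has only $O(k^2)$ edges. We instead force each transmission to serve a prescribed large set of helpers. This set acts as an address, and only three groups of further packets are cached widely enough to join the transmission.

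\section{Problem Definition}\label{sec:def}

We write $[k]=\{1,\dots,k\}$ and take logarithms to base $2$. As in \cite{sdc}, a user is identified with the packet it requests.

\begin{problem}
(\textit{Index Coding with Disjoint Helpers, ICDH} \cite{sdc}) An instance has $n$ users, who request distinct packets, and $k$ helpers. The users are divided into disjoint, possibly empty, sets $C_1,\dots,C_k$. Helper $i$ caches a set $S_i$ of packets with $S_i\cap C_i=\emptyset$. The side information of each user in $C_i$ is $S_i$.
\end{problem}

An \textit{index code} for packets in a finite alphabet $\Sigma$ is a map on $\Sigma^n$ whose value, together with the packets in $S_i$, determines the packets in $C_i$, for every $i$. A code that sends $t$ bits for packets of $p$ bits has rate $t/p$. The infimum of these rates is the \textit{optimum broadcast rate} $\beta$. A linear code over $\mathbb F_q$ with $\Sigma=\mathbb F_q^p$ that sends $t$ symbols also has rate $t/p$.

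\begin{definition}
Split every packet into $p$ sub-packets. A \textit{transmission} is a nonempty set of sub-packets whose users have pairwise distinct helpers, such that each sub-packet is cached at the helpers of all the others. This set of helpers is the \textit{type} of the transmission. A \textit{vector XOR coloring} is a partition of the $np$ sub-packets into transmissions, each of which is broadcast as one XOR. The least number of transmissions is denoted by $t_p$. An \textit{XOR coloring} is the case $p=1$. \hfill$\lozenge$
\end{definition}

These are the schemes of \cite{sdc}. The best vector XOR rate $\chi_f=\inf_p t_p/p$ is the fractional chromatic number of the complement of the undirected side information graph, and $\beta\le\chi_f$.

The Exponential Time Hypothesis (ETH) is assumed only where we say so. We use its consequences that 3-SAT with $m$ clauses, and 3-coloring of graphs with $m$ vertices, cannot be decided in time $2^{o(m)}$ \cite{ipz}.

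\section{Integer Programming Formulation over Types}\label{sec:upper}

We first record the upper bounds against which our results are measured. They follow from standard tools once transmissions are counted by type, as in \cite{izy}. For $u\in C_i$, let $R_u$ consist of $i$ and the helpers that cache $u$. Call a type $T$ \textit{admissible} for $u$ if $i\in T\subseteq R_u$.

\begin{theorem}\label{thm:upper}
For every ICDH instance the following hold.
\begin{enumerate}
\item The rate $\chi_f$ can be computed in time $2^{O(k)}\poly(n)$. For each $p$, a vector XOR coloring with fewer than $p\chi_f+2^k$ transmissions can be found in time $2^{O(k)}\poly(n,p)$.
\item An optimal XOR coloring can be found in time $2^{O(k2^k)}\poly(n)$.
\item We have $t_p=p\chi_f$ for some $p\le 2^{k2^k}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\mathcal Q$ be the set of nonnegative vectors $\lambda=(\lambda_T)$, indexed by the $r=2^k-1$ types, for which there are numbers $y_{u,T}\ge0$, supported on admissible pairs, with
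\begin{equation}\label{eq:lp}
\sum_T y_{u,T}=1\quad\text{for all }u,\qquad \sum_{u\in C_i}y_{u,T}\le\lambda_T\quad\text{for all }i,T.
\end{equation}
If a vector XOR coloring has $p\lambda_T$ transmissions of type $T$, then $\lambda\in\mathcal Q$. Conversely, suppose that $\lambda\in\mathcal Q$ and $p\lambda$ is integral. Open $p\lambda_T$ slots of type $T$. By integrality of flows, the sub-packets of each $C_i$ can be placed in distinct slots of admissible types. Every nonempty slot is then a transmission. Hence
\[
t_p=\min\Big\{p\sum_T\lambda_T:\ \lambda\in\mathcal Q,\ p\lambda\text{ integral}\Big\},\qquad \chi_f=\min_{\lambda\in\mathcal Q}\sum_T\lambda_T .
\]
For the first claim, solve the linear program given by (\ref{eq:lp}) and round each $p\lambda_T$ up.

By Hall's condition for flows, $\mathcal Q$ is also described by $\lambda\ge0$ and the inequalities
\[
\sum_{T\in\mathcal F}\lambda_T\ \ge\ \max_i\big|\{u\in C_i:\ \text{all types admissible for $u$ lie in }\mathcal F\}\big|,
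\]
one for each family $\mathcal F$ of types. An integer program with $r$ variables can be solved in time $r^{O(r)}$ times a polynomial in its length \cite{kannan}, which gives the second claim. The system has coefficients in $\{0,1\}$ and integer right hand sides. By Cramer's rule, the entries of an optimal vertex have a common denominator of at most $r!\le2^{k2^k}$. This gives the third claim.
\end{IEEEproof}

\section{Encoding Linear Inequalities with Few Helpers}\label{sec:embed}

\begin{definition}
A \textit{literal} is a variable $z$ with values in $[0,1]$ or its complement $\bar z=1-z$. A \textit{literal system} $\Phi$ is a nonempty list of inequalities, each requiring a sum of three literals, not necessarily distinct, to be at least $1$, $2$ or $3$. A \textit{$p$-assignment} gives each variable a value in $\{0,1/p,\dots,1\}$. It is a \textit{$p$-solution} if it satisfies all the inequalities. \hfill$\lozenge$
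\end{definition}

\begin{theorem}\label{thm:embed}
Let $k$ be sufficiently large and let $\Phi$ be a literal system with $M\le2^k/k^{26}$ inequalities. In time $2^{O(k)}$ one can construct an ICDH instance with $k$ helpers and at most $2^k$ users, and an integer $N\le\beta$, such that the following hold for every $p\ge1$.
\begin{enumerate}
\item If $\Phi$ has a $p$-solution, then $t_p=pN$.
\item If $t_p=pN+D$, then there are a $p$-assignment and a set of at most $k^2D$ variables such that every violated inequality contains one of these variables.
\item If a linear code with $\Sigma=\mathbb F_q^p$ has rate at most $N$, then $\Phi$ has a $p$-solution. If any index code with $\Sigma=\{0,1\}^p$ has rate at most $N$, then $\Phi$ has a $(p2^p)$-solution.
\end{enumerate}
\end{theorem}

We describe the construction in three steps and then prove the theorem. Put $L=\lceil5\log k\rceil$ and $b=k-5L-38$. For large $k$ we have $2^{b-2}\ge2^k/(2^{45}k^{25})\ge M$. We identify strings in $\{0,1\}^b$ with subsets of $[b]$.

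\subsection{Nodes and links}

We first lay out $\Phi$ on the hypercube so that every constraint is local. Routing networks are used in the same way for probabilistically checkable proofs \cite{ps}.

\begin{lemma}\label{lem:benes}
\cite{benes,waksman} For every permutation $\pi$ of $\{0,1\}^b$, one can find in time $2^{O(b)}$ permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{2b-1}=\pi$ such that $\pi_j(o)$ and $\pi_{j+1}(o)$ differ in at most one bit, for all $o$ and $j$. \hfill$\square$
\end{lemma}

Give the inequalities distinct names in $\{0,1\}^{b-2}$. Name the three \textit{occurrences} of literals in an inequality by appending $01$, $10$ and $11$ to its name. Let $\pi$ permute the occurrences of each variable in one cycle and fix all unused strings, and apply Lemma~\ref{lem:benes}.

The \textit{nodes} are the pairs $x=(o,j)$, where $o$ is an occurrence and $0\le j\le2b-2$. Node $x$ has \textit{level} $j$ and \textit{position} $P_x=\pi_j(o)\subseteq[b]$, and these two determine it. Its successor is $(o,j+1)$, where $(o,2b-1)$ stands for $(\pi(o),0)$. Thus the nodes belonging to one variable form a cycle of length at least $2b-1$. Let $N=3M(2b-1)$ be the number of nodes.

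A \textit{link} $e$ has a set $\partial e$ of nodes, called its ends, a sign $s(e,x)\in\{+,-\}$ at each end $x$, and a demand $m_e$. There are two kinds.
\begin{itemize}
\item Each node $x$ is joined to its successor $x'$ by a \textit{wire}. It has sign $+$ at $x$, sign $-$ at $x'$, and demand $1$.
\item Each inequality has a link whose ends are the nodes $(o,0)$ of its three occurrences. The sign is $-$ at complemented literals and $+$ at the others. The demand is the right hand side.
\end{itemize}
Given node values $z_x\in[0,1]$, write $z_x^+=z_x$ and $z_x^-=1-z_x$. The link $e$ stands for the inequality
\begin{equation}\label{eq:link}
\sum_{x\in\partial e}z_x^{s(e,x)}\ge m_e .
\end{equation}
For a wire this reads $z_x\ge z_{x'}$. So the wires of a cycle all hold exactly when $z$ is constant on it. When this is so for every cycle, the other links express $\Phi$.

Two distinct links \textit{meet} if they have a common end. They never have two common ends. Every node is an end of at most three links, so each link meets at most six others. We can therefore greedily give each link a color $\kappa(e)$, out of $37$ colors, so that two links of the same color neither meet each other nor both meet a third link.

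\subsection{Addresses}

The $k$ helpers are a \textit{main helper}, $37$ \textit{color helpers}, and $b+5L$ \textit{address helpers}. The address helpers consist of the set $[b]$ and five further blocks of size $L$.

Divide the nodes into five classes, one for each block. Nodes of level $0$ form three classes according to the last two bits of their position. The other nodes form two classes according to the parity of their level. The ends of any link then lie in distinct classes.

The \textit{tag} of a node $x$ of level $j$ is the triple $\big(j,\,|P_x|,\,\sum_{i\in P_x}i\big)$. The last entry is the checksum of Varshamov and Tenengolts \cite{vt}. There are $O(k^4)$ tags, and $\binom{L}{\lfloor L/2\rfloor}\ge k^5/(L+1)$. So in each block we can represent the tags by distinct subsets of size $\lfloor L/2\rfloor$. The \textit{address} $A_x$ is the union of $P_x$ and the subset that represents the tag of $x$ in the block of its class. For a link $e$ put $A_e=\bigcup_{y\in\partial e}A_y$.

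\begin{lemma}\label{lem:address}
$A_x\subseteq A_e$ if and only if $x\in\partial e$.
\end{lemma}

\begin{IEEEproof}
One direction is immediate. Suppose that $A_x\subseteq A_e$. Then $A_e$ intersects the block of $x$, so exactly one end $y$ of $e$ has the class of $x$. The subsets of this block used by $x$ and $y$ are nested and have equal size. Hence $x$ and $y$ have the same tag.

Let $P=A_e\cap[b]$. For both kinds of link, $P_y$ omits at most one element of $P$. The set $P_x$ is a subset of $P$ with the same size and the same sum as $P_y$, so it omits the same element, if any. Thus $x$ and $y$ have the same level and position, and $x=y$.
\end{IEEEproof}

\subsection{Users and caches}

The instance has three kinds of users.
\begin{itemize}
\item Each node $x$ has a \textit{leader}, attached to the main helper. Its packet is cached at the helpers in $A_x$, and at $\kappa(e)$ for every link $e$ with $x\in\partial e$.
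\item Each pair $(x,i)$ with $i\in A_x$ has a \textit{filler}, attached to helper $i$. Its packet is cached at all other helpers.
\item Each link $e$ has $m_e$ users, attached to helper $\kappa(e)$. Their packets are cached at the main helper, at the helpers in $A_e$, and at $\kappa(f)$ for every link $f$ that meets $e$ and has the same sign at the common end.
\end{itemize}
Nothing else is cached. No packet is cached at its own helper, because links that meet have different colors. For an address helper $i$, let $X_i=\{x:i\in A_x\}$. This helper has exactly $|X_i|$ users, and the leaders it caches are exactly those of $X_i$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:embed}]
There are $N$ leaders, at most $(k-38)N$ fillers and at most $2N$ link users. So $n\le kN\le6k^2M\le2^k$, and the construction takes time $2^{O(k)}$. When all other packets are fixed, an index code must be injective on the $N$ leader packets. Hence $\beta\ge N$ and $t_p\ge pN$.

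\textit{Part 1.} Give each node the value of its variable in the $p$-solution. For each node $x$ open $p$ transmissions, each containing one sub-packet of the leader of $x$ and one sub-packet of every filler $(x,i)$. Give $pz_x$ of them the sign $+$ and the rest the sign $-$. By (\ref{eq:link}), the $pm_e$ sub-packets of a link $e$ can be put into distinct transmissions, each opened for an end $x$ of $e$ and having sign $s(e,x)$. Do this for every link. The links added to one transmission have a common end and the same sign there. The caching rules then show that every transmission is valid, so $t_p\le pN$.

\textit{Part 2.} Take a scheme with $pN+D$ transmissions. All leaders have the same helper, so exactly $pN$ transmissions contain a leader's sub-packet and $D$ do not. Say that a transmission is \textit{led by $x$} if it contains a sub-packet of the leader of $x$. Call it \textit{good} if, in addition, its type contains $A_x$. All other transmissions are \textit{bad}.

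Fix an address helper $i$. The $p|X_i|$ sub-packets of its fillers lie in distinct transmissions, each of which has no leader or is led by a node of $X_i$. Exactly $p|X_i|$ transmissions are led by nodes of $X_i$, so at most $D$ of these lack $i$ in their type. Summing over $i$ and adding the $D$ transmissions without a leader, we find at most $kD$ bad transmissions. They contain at most $k^2D$ sub-packets. Call a link \textit{damaged} if it has a sub-packet among them.

If a good transmission led by $x$ contains a sub-packet of a link $e$, then $A_x\subseteq A_e$, so $x\in\partial e$ by Lemma~\ref{lem:address}. It cannot also contain a sub-packet of a link $f$ with the opposite sign at $x$. Indeed, $e$ is the only link of color $\kappa(e)$ that meets $f$, and $x$ is their only common end, so $f$ is not cached at $\kappa(e)$.

Let $pz_x$ be the number of good transmissions led by $x$ that contain a sub-packet of a link with sign $+$ at $x$. Then a link $e$ has at most $pz_x^{s(e,x)}$ sub-packets in good transmissions led by its end $x$. So every undamaged link satisfies (\ref{eq:link}). For each damaged link, mark the variable of one of its ends. At most $k^2D$ variables are marked. An unmarked variable has no damaged wire, so $z$ is constant on its cycle. Give the variable this value, and give marked variables the value $0$. An inequality without marked variables has an undamaged link and is therefore satisfied.

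\textit{Part 3.} In both cases the code takes at most $|\Sigma|^N$ values. Let $\mathcal C\subseteq\Sigma^n$ be a largest preimage of a single value, chosen to be the kernel in the linear case. Then $|\mathcal C|\ge|\Sigma|^{n-N}$. On $\mathcal C$, the cache of each helper alone determines the packets of its users. Applied to the main helper, this shows that the projection of $\mathcal C$ to the non-leader packets is injective, and hence bijective. So on $\mathcal C$ the filler and link packets are free, and the leader packet $\ell_x$ of each node is a function of them.

We claim that $\ell_x$ does not depend on the packets of a link $e$ with $x\notin\partial e$. By Lemma~\ref{lem:address} there is a helper $i\in A_x\setminus A_e$. Fix all non-leader packets cached at $i$. Decoding at $i$ is then a map $\Sigma^{X_i}\to\Sigma^{X_i}$ from the cached leaders to the fillers of $i$. It is onto, because these fillers are free, so it is a bijection. Therefore $\ell_x$ is determined by the fillers and by the link packets cached at $i$. The packets of $e$ are not among them, which proves the claim.

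Now set all fillers to zero, and let the link packets be independent and uniform. We measure entropy to base $|\Sigma|$. Write $\xi_e$ for the packets of the link $e$, and $\xi_x^\pm$ for the packets of the links with sign $\pm$ at $x$. Put $a_x^\pm=I(\xi_x^\pm;\ell_x)$. Since $\xi_x^+$ and $\xi_x^-$ are independent and together determine $\ell_x$,
\begin{equation}\label{eq:node}
a_x^++a_x^-=H(\ell_x)-I(\xi_x^+;\xi_x^-\mid\ell_x)\le1 .
\end{equation}

Fix a link $e$. For $x\in\partial e$, let $\eta_x$ be the packets of the other links that have sign $s(e,x)$ at $x$. Helper $\kappa(e)$ caches the pairs $(\ell_x,\eta_x)$ for $x\in\partial e$. By the choice of colors, the rest of its cache depends neither on $e$ nor on any link that meets $e$. Fixing all remaining links, we see that these pairs alone determine $\xi_e$. The pairs are independent given $\xi_e$, because no other link has two ends in $\partial e$. Also, each $\eta_x$ is independent of $\xi_e$. Hence
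\begin{equation}\label{eq:info}
m_e=H(\xi_e)\le\sum_{x\in\partial e}I(\xi_e;\ell_x,\eta_x)=\sum_{x\in\partial e}I(\xi_e;\ell_x\mid\eta_x)\le\sum_{x\in\partial e}a_x^{s(e,x)} .
\end{equation}
For a wire this reads $a_x^++a_{x'}^-\ge1$. Summing around a cycle and comparing with (\ref{eq:node}) shows that all the wire inequalities and all the inequalities (\ref{eq:node}) are equalities. In particular $a_x^-=1-a_x^+$. By (\ref{eq:info}), the values $z_x=a_x^+$ satisfy (\ref{eq:link}) for every link, so they give a solution of $\Phi$.

It remains to examine the denominators. In the linear case, $z_x$ is the mutual information between two linear functions of a uniform vector over $\mathbb F_q$, so it is a multiple of $1/p$.

Suppose instead that $\Sigma=\{0,1\}^p$. Equality in (\ref{eq:node}) means that $\ell_x$ is uniform and that $\xi_x^+$ and $\xi_x^-$ are independent given $\ell_x$. So for each $\sigma\in\Sigma$, the pairs $(\xi_x^+,\xi_x^-)$ giving $\ell_x=\sigma$ form a product set $U_\sigma\times V_\sigma$ that contains a $2^{-p}$ fraction of all pairs. Its size is a power of two, and hence so is $|U_\sigma|$. As $H(\xi_x^+)$ is an integer,
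\[
z_x=H(\xi_x^+)-\frac1{p2^p}\sum_{\sigma\in\Sigma}\log|U_\sigma|
\]
is a multiple of $1/(p2^p)$.
\end{IEEEproof}

\section{Complexity of XOR Coloring}\label{sec:time}

We use the PCP theorem of nearly linear length, in its form with bounded occurrences.

\begin{lemma}\label{lem:pcp}
\cite{dinur,bs,py} There are constants $\epsilon,d_0,\gamma>0$ and a polynomial time algorithm that maps a 3-CNF formula with $m\ge2$ clauses to a 3-CNF formula with $O(m\log^\gamma m)$ clauses in which each variable occurs at most $d_0$ times. If the input is satisfiable, so is the output. Otherwise every assignment violates at least an $\epsilon$ fraction of the output clauses. \hfill$\square$
\end{lemma}

From now on, $c=30+\gamma$. The next theorem says that, for $n\le2^k$, XOR coloring with $k$ helpers is equivalent to 3-SAT with $2^k$ clauses, up to a factor polynomial in $k$ in the number of clauses.

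\begin{theorem}\label{thm:time}
Let $k$ be sufficiently large.
\begin{enumerate}
\item A 3-CNF formula with at most $2^k/k^c$ clauses can be converted in time $2^{O(k)}$ into an ICDH instance with $k$ helpers and at most $2^k$ users, and an integer $N$, with the following property. If the formula is satisfiable, then $t_1=N$. Otherwise $t_1>N+2^k/k^c$, and every scalar linear code over every finite field has length greater than $N$.
\item Given an ICDH instance and an integer $t\le n$, one can construct in time $2^{O(k)}\poly(n)$ a 3-CNF formula with $O(k^22^k(k+\log n))$ clauses that is satisfiable if and only if $t_1\le t$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:pcp} gives a formula with at most $2^k/k^{26}$ clauses. Take copies of it on disjoint variables until the number $M$ of clauses lies between $2^{k-1}/k^{26}$ and $2^k/k^{26}$. Write each clause as the inequality saying that its literals sum to at least $1$, repeating a literal if necessary. The $1$-solutions of this literal system are the satisfying assignments. Apply Theorem~\ref{thm:embed}.

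In the satisfiable case $t_1=N$ by part 1 of that theorem. In the unsatisfiable case write $t_1=N+D$. Part 2 gives a Boolean assignment that violates at most $d_0k^2D$ clauses. Hence
\[
D\ge\frac{\epsilon M}{d_0k^2}\ge\frac{\epsilon\,2^{k-1}}{d_0k^{28}}>\frac{2^k}{k^c}.
\]
The statement on linear codes is part 3 with $p=1$.

For the second claim, build a network for each helper $i$. Its vertices are the types containing $i$, and it has an arc from $T$ to $T\setminus\{j\}$ for each $j\in T\setminus\{i\}$. Each user $u\in C_i$ injects one unit of flow at $R_u$, and vertex $T$ may absorb at most $\lambda_T$ units. The vertices reachable from $R_u$ are exactly the types admissible for $u$. By the proof of Theorem~\ref{thm:upper}, $t_1\le t$ if and only if there are nonnegative integers $\lambda_T$ with sum at most $t$ for which all $k$ networks have feasible integral flows. This is a system of linear inequalities in integers from $[0,n]$, with coefficients $\pm1$ and $O(k^22^k)$ terms in total. Binary adders check it with $O(k^22^k(k+\log n))$ gates, and each gate becomes a constant number of clauses.
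\end{IEEEproof}

\begin{corollary}\label{cor:eth}
Consider an algorithm that always returns an XOR coloring with at most $t_1+2^k/k^c$ transmissions. Unless $\mathrm P=\mathrm{NP}$, it does not run in time $2^{O(k)}\poly(n)$. Under ETH, it does not run in time $2^{o(2^k/k^c)}\poly(n)$.
\end{corollary}

\begin{IEEEproof}
Given a formula with $m$ clauses, take the least sufficiently large $k$ with $2^k/k^c\ge m$. Then $2^k/k^c=O(m)$ and $k=O(\log m)$, so the first reduction of Theorem~\ref{thm:time} takes time $\poly(m)$. The formula is satisfiable exactly when the algorithm returns at most $N+2^k/k^c$ transmissions. The two running times would thus decide 3-SAT in time $\poly(m)$ and $2^{o(m)}$, respectively.
\end{IEEEproof}

\textit{Remark:} Greedy coloring in a given order takes polynomial time. So Corollary~\ref{cor:eth} applies to any procedure that, for general $k$, orders the users so that greedy coloring is optimal. It is argued in \cite{sdc} that such a procedure should need time exponential in $k$. Under ETH it needs doubly exponential time.

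\section{Extension to Vector XOR Coloring}\label{sec:vector}

By Theorem~\ref{thm:upper}, the rate $\chi_f$ can be computed in time $2^{O(k)}\poly(n)$. A standard reduction shows that time $2^{o(k)}\poly(n)$ is impossible under ETH. Let $H$ be a graph with $m$ vertices, and let the side information graph be the complement of the Cartesian product $H\,\square\,K_3$, with $k=n=3m$. If $H$ is 3-colorable, then so is the product, and $\chi_f\le3$. If $\chi_f\le3$, then the product has an independent set of size $m$, which is a 3-coloring of $H$.

For the vector scheme, the doubly exponential cost appears in the packet length instead. No other code on binary packets avoids it.

\begin{lemma}\label{lem:div}
For every integer $d\ge2$ there is a literal system $\Phi_d$ with at most $4\log d+1$ inequalities that has a $p$-solution if and only if $d$ divides $p$.
\end{lemma}

\begin{IEEEproof}
The binary expansion of $d$ gives integers $1=u_0<u_1<\dots<u_r=d$, with $r\le2\log d$, such that each $u_j$ with $j\ge1$ is a sum $u_{j'}+u_{j''}$ of two earlier terms, possibly equal. Take variables $z_0,\dots,z_r$ and the inequalities
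\[
z_{j'}+z_{j''}+\bar z_j\ge1,\qquad \bar z_{j'}+\bar z_{j''}+z_j\ge2\quad(1\le j\le r),\qquad z_r+z_r+z_r\ge3 .
\]
They say that $z_j=z_{j'}+z_{j''}$ and $z_r=1$. The only solution is $z_j=u_j/d$, and it has $z_0=1/d$.
\end{IEEEproof}

\begin{theorem}\label{thm:packets}
For every sufficiently large $k$ there are an ICDH instance with $k$ helpers and at most $2^k$ users, constructible in time $2^{O(k)}$, and an integer $p^*>2^{2^k/k^c}$ with the following properties.
\begin{enumerate}
\item Vector XOR coloring with $p^*$ sub-packets attains the optimum broadcast rate $\beta$.
\item If an index code on packets of $p$ bits, linear or not, has rate $\beta$, then $p^*$ divides $p$. The same holds for linear codes over any finite field with $p$ symbols per packet.
\item For every $p\le2^{2^k/k^c}$,
\[
\frac{2^k}{k^c\,p}\ \le\ \frac{t_p}{p}-\beta\ <\ \frac{2^k}{p}.
\]
\end{enumerate}
\end{theorem}

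\begin{IEEEproof}
Let $J=\lfloor2^k/(5k^{27})\rfloor$, and let $p^*$ be the product of the first $J$ odd primes. Then $p^*>2^J\ge2^{2^k/k^c}$. Each of these primes is $O(J\log J)$, and so is at most $2^k$. Let $\Phi$ be the union, on disjoint variables, of the systems $\Phi_d$ for these primes $d$. It has at most $5kJ\le2^k/k^{26}$ inequalities. Apply Theorem~\ref{thm:embed}.

The system has a $p^*$-solution, so $t_{p^*}=p^*N$. Hence $\beta=\chi_f=N$, which proves the first claim. A code of rate $N$ on packets of $p$ bits gives a $(p2^p)$-solution, so $p^*$ divides $p2^p$. Since $p^*$ is odd, it divides $p$. A linear code gives a $p$-solution directly. This proves the second claim.

At most $\log p$ of the primes divide $p$. For each of the others, every $p$-assignment violates an inequality of $\Phi_d$. These systems have disjoint variables, so part 2 of Theorem~\ref{thm:embed} gives
\[
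t_p-pN\ge\frac{J-\log p}{k^2}.
\]
For $\log p\le2^k/k^c$ and large $k$, the right hand side is at least $2^k/k^{30}\ge2^k/k^c$. The upper bound in the third claim is part 1 of Theorem~\ref{thm:upper}.
\end{IEEEproof}

\section{Size of the Graver Basis}\label{sec:graver}

The \textit{category graph} $\mathcal G_k$ of \cite{sdc} has a vertex $(i,S)$ for every $i\in[k]$ and every nonempty $S\subseteq[k]\setminus\{i\}$. The vertices $(i,S)$ and $(j,S')$ are adjacent if $j\in S$ and $i\in S'$. Let $\mathbf A_k$ be the incidence matrix whose rows are the vertices and whose columns are the nonempty cliques of $\mathcal G_k$.

Write $\mathbf h\sqsubseteq\mathbf g$ if every entry of $\mathbf h$ lies between $0$ and the corresponding entry of $\mathbf g$. The \textit{Graver basis} of $\mathbf A_k$ consists of the $\sqsubseteq$-minimal nonzero integer vectors in its kernel. The XOR coloring algorithm of \cite{sdc} precomputes this basis, and its size $f_3(k)$ is a factor in the running time bound given there.

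\begin{theorem}\label{thm:graver}
$k^2/4-O(k\log k)\ \le\ \log\log f_3(k)\ \le\ k^2/4+O(k)$.
\end{theorem}

The proof is in the appendix. For large $k$, listing this basis thus takes far more steps than the factor $2^{O(k2^k)}$ in Theorem~\ref{thm:upper}.

\section{Conclusion}

An instance with $k$ helpers can encode $2^k/\poly(k)$ arbitrary inequalities on three literals each. This determines the top exponent of three doubly exponential quantities attached to the schemes of \cite{sdc}. It is $k\pm O(\log k)$ for the worst case packet length of an optimal vector XOR coloring and, under ETH, for the time needed to find an optimal XOR coloring. It is $(1/4+o(1))k^2$ for the size of the Graver basis.

We did not optimize the constants, and the bounds say nothing about a cell with only a few helpers. Finding the correct polynomial factors is left open. So is the question of whether the additive gaps in Theorems~\ref{thm:time} and~\ref{thm:packets} hold beyond XOR schemes. For the more general codes in those theorems we have shown only that the rate $N$ is not attained.

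\appendix[Proof of Theorem~\ref{thm:graver}]

The matrix $\mathbf A_k$ has $f_1(k)\le k2^k$ rows. Let $f_2(k)$ be its number of columns. A given set of $t\ge2$ helpers is the type of exactly $2^{t(k-t)}$ cliques, and a single helper is the type of fewer than $2^{k-1}$. So for $k\ge4$,
\begin{equation}\label{eq:f2}
2^{\lfloor k^2/4\rfloor}\le f_2(k)\le2^{k^2/4+k}.
\end{equation}

\textit{Upper bound.} The entries of a Graver basis element are bounded in absolute value by the number of columns times the largest absolute value of a subdeterminant \cite{onn}. Therefore $f_3(k)\le\big(2f_2(k)\,f_1(k)!+1\big)^{f_2(k)}$, and the upper bound follows from (\ref{eq:f2}).

\textit{One element with a large entry.} Let $d=2^{k^2}$. The system $\Phi_d$ has $O(k^2)$ inequalities, so Theorem~\ref{thm:embed} turns it into an instance with $k_0=O(\log k)$ helpers. By parts 1 and 2 of that theorem, $t_p=pN$ holds exactly when $d$ divides $p$.

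Every packet of this instance is cached somewhere. Let $w(i,S)$ count the users of helper $i$ whose packets are cached at exactly the helpers in $S$. Transmissions correspond to cliques of $\mathcal G_{k_0}$, so
\[
t_p=\min\{\mathbf 1^T\mathbf c:\ \mathbf A_{k_0}\mathbf c=p\mathbf w,\ \mathbf c\ge0\text{ integral}\}.
\]
Thus the linear program $\min\{\mathbf 1^T\mathbf c:\mathbf A_{k_0}\mathbf c=\mathbf w,\ \mathbf c\ge0\}$ has value $N$. The matrix has full row rank, since the singleton cliques give the unit vectors $\mathbf e_v$. Take an optimal basis $\mathbf B$. If $p$ is the least common denominator of the entries of $\mathbf B^{-1}\mathbf w$, then $t_p=pN$, so $d$ divides $p$. As $d$ is a prime power and $\mathbf w$ is integral, some column $\mathbf B^{-1}\mathbf e_v$ has an entry whose reduced denominator is divisible by $d$. In particular, the clique $\{v\}$ is not in the basis.

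The kernel vectors supported on the basis and $\{v\}$ form a line. Let $\mathbf g$ be the primitive integer vector on this line with $g_{\{v\}}>0$. It belongs to the Graver basis of $\mathbf A_{k_0}$. Its other entries are those of $-g_{\{v\}}\mathbf B^{-1}\mathbf e_v$, so $g_{\{v\}}\ge d$.

\textit{Many elements.} Split $[k]$ into sets $I_0$ and $I_1$ of sizes $k_0$ and $k_1=k-k_0$. Map each vertex $(i,S)$ of the category graph on $I_0$ to $(i,S\cup I_1)$, and each vertex $(i,S)$ of the category graph on $I_1$ to $(i,S\cup I_0)$. This gives disjoint induced copies of $\mathcal G_{k_0}$ and $\mathcal G_{k_1}$ in $\mathcal G_k$, with all edges between them present. Regard $\mathbf g$ as a kernel vector of $\mathbf A_k$, and let $\mathbf u_Q$ be the unit vector of a clique $Q$. For each family $\mathcal F$ of nonempty cliques of $\mathcal G_{k_1}$, put
\[
\mathbf g^{\mathcal F}=\mathbf g+\sum_{Q\in\mathcal F}\big(\mathbf u_{Q\cup\{v\}}-\mathbf u_{\{v\}}-\mathbf u_Q\big).
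\]
These are distinct nonzero kernel vectors of $\mathbf A_k$. Their entries at $\{v\}$ are nonnegative, because $|\mathcal F|\le f_2(k_1)\le d$. We show that each of them is minimal.

Let $\mathbf h\sqsubseteq\mathbf g^{\mathcal F}$ be an integer kernel vector. Form a vector $\mathbf h'$ on the cliques of $\mathcal G_{k_0}$ by restricting $\mathbf h$ to these cliques and adding $\sum_{Q\in\mathcal F}h_{Q\cup\{v\}}$ to the entry at $\{v\}$. The rows of $\mathbf A_k$ indexed by $\mathcal G_{k_0}$ show that $\mathbf A_{k_0}\mathbf h'=0$. Moreover $\mathbf h'\sqsubseteq\mathbf g$, since the merged entries of $\mathbf g^{\mathcal F}$ are nonnegative and sum to $g_{\{v\}}$. Hence $\mathbf h'$ is $0$ or $\mathbf g$.

Replacing $\mathbf h$ by $\mathbf g^{\mathcal F}-\mathbf h$ if necessary, assume that $\mathbf h'=0$. Then $\mathbf h$ is supported on $\mathcal F$ and is nonpositive. The matrix $\mathbf A_k$ is nonnegative and has no zero column, so $\mathbf h=0$. Thus every $\mathbf g^{\mathcal F}$ belongs to the Graver basis, and $f_3(k)\ge2^{f_2(k_1)}$. By (\ref{eq:f2}),
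\[
\log\log f_3(k)\ge\lfloor k_1^2/4\rfloor=k^2/4-O(k\log k).
\]

\begin{thebibliography}{99}

\bibitem{femto} N.~Golrezaei, K.~Shanmugam, A.~G. Dimakis, A.~F. Molisch, and G.~Caire, ``FemtoCaching: Wireless video content delivery through distributed caching helpers,'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{bbjk} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{bkl} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Index coding via linear programming,'' arXiv:1004.1379, 2010.

\bibitem{sdc} K.~Shanmugam, A.~G. Dimakis, and G.~Caire, ``Index coding problem with side information repositories,'' arXiv:1307.2672, 2013.

\bibitem{aona} S.~M. Asghari, Y.~Ouyang, A.~Nayyar, and A.~S. Avestimehr, ``An approximation algorithm for optimal clique cover delivery in coded caching,'' arXiv:1710.10718, 2017.

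\bibitem{izy} A.~M. Ibrahim, A.~A. Zewail, and A.~Yener, ``Coded caching for heterogeneous systems: An optimization perspective,'' \emph{IEEE Trans. Commun.}, vol.~67, no.~8, 2019.

\bibitem{cpp} M.~Cygan, M.~Pilipczuk, and M.~Pilipczuk, ``Known algorithms for edge clique cover are probably optimal,'' \emph{SIAM J. Comput.}, vol.~45, no.~1, 2016.

\bibitem{cgj} V.~Chv\'atal, M.~R. Garey, and D.~S. Johnson, ``Two results concerning multicoloring,'' \emph{Ann. Discrete Math.}, vol.~2, 1978.

\bibitem{fisher} D.~C. Fisher, ``Fractional colorings with large denominators,'' \emph{J. Graph Theory}, vol.~20, no.~4, 1995.

\bibitem{finite} K.~Shanmugam, M.~Ji, A.~M. Tulino, J.~Llorca, and A.~G. Dimakis, ``Finite length analysis of caching-aided coded multicasting,'' arXiv:1508.05175, 2015.

\bibitem{ll} A.~Rasala Lehman and E.~Lehman, ``Network coding: Does the model need tuning?'' in \emph{Proc. ACM-SIAM SODA}, 2005.

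\bibitem{li} C.~T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~6, 2023.

\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63, no.~4, 2001.

\bibitem{kannan} R.~Kannan, ``Minkowski's convex body theorem and integer programming,'' \emph{Math. Oper. Res.}, vol.~12, no.~3, 1987.

\bibitem{ps} A.~Polishchuk and D.~A. Spielman, ``Nearly-linear size holographic proofs,'' in \emph{Proc. ACM STOC}, 1994.

\bibitem{benes} V.~E. Bene\v{s}, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.

\bibitem{waksman} A.~Waksman, ``A permutation network,'' \emph{J. ACM}, vol.~15, no.~1, 1968.

\bibitem{vt} R.~R. Varshamov and G.~M. Tenengolts, ``Codes which correct single asymmetric errors,'' \emph{Avtomatika i Telemekhanika}, vol.~26, no.~2, 1965.

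\bibitem{dinur} I.~Dinur, ``The PCP theorem by gap amplification,'' \emph{J. ACM}, vol.~54, no.~3, 2007.

\bibitem{bs} E.~Ben-Sasson and M.~Sudan, ``Short PCPs with polylog query complexity,'' \emph{SIAM J. Comput.}, vol.~38, no.~2, 2008.

\bibitem{py} C.~H. Papadimitriou and M.~Yannakakis, ``Optimization, approximation, and complexity classes,'' \emph{J. Comput. Syst. Sci.}, vol.~43, no.~3, 1991.

\bibitem{onn} S.~Onn, \emph{Nonlinear Discrete Optimization: An Algorithmic Theory}. European Mathematical Society, 2010.

\end{thebibliography}

\end{document}
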